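# Consistency of a kernel-type estimator of a cyclic Poisson intensity with linear trend when the event times are rounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-type estimator of Mangku, Siswadi and Budiarti is applied to a cyclic Poisson process, with known period and positive linear trend, whose event times are rounded to multiples of a tick $\delta$. The target is the periodic component averaged over one tick. When $\delta$ is drawn from a density, the mean integrated squared error given $\delta$ tends to zero in probability for all the usual bandwidths if and only if the kernel has an integrable Fourier transform. For such ticks and kernels of bounded variation, we find the exact bandwidth condition for consistency at every point. No kernel with a jump satisfies it. For a fixed tick and a continuous kernel with Fourier transform $O(|\xi|^{-1-\gamma})$, $\gamma>0$, all the usual bandwidths give consistency at every point if and only if the ratio of tick to period is badly approximable.

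*Mathematics Subject Classification:* 60G55, 62G05, 62G20, 11K60.

*Key words and phrases:* cyclic Poisson process, linear trend, rounded data, consistency, Wiener algebra, Diophantine approximation.

## 1. Introduction

Consider a Poisson process $N$ on $[0,\infty)$ whose intensity has the form
$$\lambda(s)=\lambda_c(s)+as. \tag{1}$$
Here $\lambda_c$ is an unknown locally integrable function with known period $\tau$, and the slope $a>0$ is unknown. The data come from one realization on a window $[0,T]$.

Kernel estimation in the case $a=0$ was studied in [8]. Helmers and Mangku [7] treated model (1) with the uniform kernel. Mangku, Siswadi and Budiarti [12] showed that any bounded probability density on $[-1,1]$ can serve as the kernel: their estimator is consistent at the Lebesgue points of $\lambda_c$ if the bandwidth satisfies $h\downarrow0$ and $h\ln T\to\infty$.

These results use exact event times, whereas a clock reports multiples of some tick $\delta>0$. We ask which kernels and bandwidths remain consistent when the recorded times are used.

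The question arises from the weights in [12]. The $k$th cycle receives weight $1/k$, and the trend puts about $a\tau\delta k$ events on each of its ticks. Late ticks therefore count as much as early ones. After the trend correction, what remains is the error in the equidistribution of the ticks modulo $\tau$, divided only by $h\ln T$.

The effect of rounding on kernel density estimators, including the role of the smoothness of the kernel, was studied in [5] and [6]. There is no growing trend in that setting. The closest work on the equidistribution error is Kesten's theorem [10]: for a fixed interval, a random rotation and a random starting point, the error after $n$ steps, divided by $\ln n$, has a Cauchy limit (see also [2]). For a fixed smooth function the error is bounded for almost every rotation (see [4]). We use the Fourier approach to such sums described in [4]. However, our functions shrink with the bandwidth and may have any intermediate regularity, and an exact criterion allows no logarithmic loss. We obtain matching bounds from the Carleson–Hunt theorem ([3], [9]) and from the quantitative form [1] of the Koukoulopoulos–Maynard theorem [11].

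Throughout, $n$ is the number of ticks in the window, and $\delta$ does not change as $n\to\infty$.

## 2. Construction of the estimator and results

As in [12], a *kernel* is a Borel function $K$ such that (K1) $K$ is a probability density, (K2) $K$ is bounded, and (K3) $K$ vanishes outside $[-1,1]$. A nonrandom, nonincreasing sequence $h_n>0$ is an *admissible bandwidth* if
$$h_n\to0,\qquad h_n\ln n\to\infty. \tag{2}$$

Events in $((j-\frac12)\delta,(j+\frac12)\delta]$ are recorded at time $j\delta$. Let $Y_j$ be their number. The window is $[0,T_n]$ with $T_n=(n+\frac12)\delta$, and we put $\ell_n=\ln(T_n/\tau)$. Since $\ell_n\sim\ln n$, condition (2) is the bandwidth condition of [12]. Computed from the recorded times, the estimator of [12] at $s\in[0,\tau)$ is, for large $n$,
$$\hat\lambda_n(s)=\frac1{\ell_n}\sum_{j=1}^n w_jY_j-\hat a_n\Big(s+\frac{T_n}{\ell_n}\Big), \tag{3}$$
where
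$$w_j=\sum_{k\ge1}\frac1{kh_n}K\Big(\frac{j\delta-s-k\tau}{h_n}\Big),\qquad \hat a_n=\frac{2N([0,T_n])}{T_n^2}.$$

Rounding replaces $\lambda_c$ by the continuous periodic function
$$\bar\lambda(s)=\frac1\delta\int_{s-\delta/2}^{s+\delta/2}\lambda_c(u)\,du,$$
which tends to $\lambda_c(s)$ at Lebesgue points as $\delta\downarrow0$. We call (3) *consistent at $s$* if $\hat\lambda_n(s)-\bar\lambda(s)\to0$ in probability. Its mean integrated squared error is
$$R_n(\delta)=\int_0^\tau \mathbf E\big(\hat\lambda_n(s)-\bar\lambda(s)\big)^2ds.$$
Expectations are always taken with $\delta$ held fixed.

By a *random tick* we mean that $\delta$ is drawn once, independently of $N$, from an arbitrary density on $(0,\infty)$. If there were no trend, Lemmas 1 and 2 below would give consistency under a random tick for every kernel and every admissible bandwidth. With a trend, the answer depends on
$$\hat K(\xi)=\int K(u)e^{-2\pi i\xi u}du,\qquad A(X)=\int_0^X|\hat K(\xi)|\,d\xi .$$

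**Theorem 1.** *Assume (1) with $a>0$. Let $K$ be any kernel and let the tick be random.*

*(i) If $\hat K$ is integrable, then for every admissible bandwidth, (3) is consistent at every $s$ and $R_n(\delta)\to0$ in probability.*

*(ii) If $\hat K$ is not integrable, there is an admissible bandwidth for which $R_n(\delta)\to\infty$ in probability.*

For kernels of bounded variation, each bandwidth can be decided separately.

**Theorem 2.** *Assume (1) with $a>0$. Let $K$ be a kernel of bounded variation, let $h_n$ be admissible, and consider the condition*
$$A_n:=A(nh_n/\tau)=o(h_n\ln n). \tag{4}$$

*(i) If (4) holds and the tick is random, then (3) is consistent at every $s$.*

*(ii) If (4) fails, then for almost every fixed pair $(s,\delta)$, $\hat\lambda_n(s)$ does not converge in probability to any constant.*

**Corollary 1.** *Let $K$ be a kernel of bounded variation. Condition (4) holds for every admissible bandwidth if and only if $\hat K$ is integrable. It holds for some admissible bandwidth if and only if $K$ has no jump on $\mathbf R$.*

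In particular, with the uniform kernel and any admissible bandwidth, (3) is inconsistent for almost every $(s,\delta)$, however small the tick.

Intermediate cases occur. Let $K_0$ be a smooth even kernel with $K_0(0)>0$, and let $0<\rho<1$. The function $g(u)=\sum_{k\ge2}\sin(2\pi ku)/(k\ln^\rho k)$ is absolutely continuous, since its differentiated series has convex coefficients tending to zero [13, Ch. V]. For small $\varepsilon>0$, the kernel $K=K_0(1+\varepsilon g)$ has $|\hat K(\xi)|\sim \varepsilon K_0(0)/(2\xi\ln^\rho\xi)$ by Poisson summation. Condition (4) then reads $h_n(\ln n)^\rho\to\infty$.

The next result treats a fixed tick. It covers the triangular, Epanechnikov and biweight kernels. Write $\|u\|$ for the distance from $u$ to the nearest integer. A number $\beta$ is *badly approximable* if $\inf_{m\ge1}m\|m\beta\|>0$.

**Theorem 3.** *Assume (1) with $a>0$. Let $K$ be a continuous kernel with $\hat K(\xi)=O(|\xi|^{-1-\gamma})$ for some $\gamma>0$.*

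*(i) For a fixed $\delta$, (3) is consistent at every $s$ for every admissible bandwidth if and only if $\delta/\tau$ is badly approximable.*

*(ii) For almost every fixed $\delta$, (3) is consistent at every $s$ for every admissible bandwidth such that $h_n\ln n\ge(\ln\ln n)^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $n$.*

For a random tick, consistency is restored by subtracting the trend tick by tick.

**Theorem 4.** *Assume (1). For any kernel, any admissible bandwidth and a random tick,*
$$\tilde\lambda_n(s)=\frac1{\ell_n}\sum_{j=1}^nw_j\,(Y_j-\hat a_nj\delta^2)$$
*satisfies $\tilde\lambda_n(s)-\bar\lambda(s)\to0$ in probability at every $s$.*

## 3. Proofs of Theorems 1 and 2

The bandwidth is admissible throughout. We write $h=h_n$, $L=\ln n$, $e(u)=e^{2\pi iu}$, and
$$\beta=\delta/\tau,\qquad x=s/\tau,\qquad b=h/\tau .$$
We take $n$ so large that $1/L\le b<1/2$. Lebesgue measure is denoted by $|\cdot|$, and $C$ is a constant that may change from line to line. Put
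$$\kappa(y)=\sum_{k\in\mathbf Z}K\Big(\frac{y-k}b\Big),\qquad F=\kappa-b,\qquad \kappa_j=\kappa(j\beta-x),$$
$$S_j(x,\beta)=\sum_{i=1}^jF(i\beta-x),\qquad U_n=\frac1{bL}\sum_{j=1}^n\frac{\kappa_j}j .$$

The function $F$ has period 1 and mean zero, and it is bounded uniformly in $n$. Its Fourier coefficients are $c_m=b\hat K(mb)$ for $m\neq0$. With $D_n(u)=\sum_{j=1}^ne(ju)$, we have in $L^2(dx)$
$$S_n(x,\beta)=\sum_{m\ne0}c_mD_n(m\beta)e(-mx). \tag{5}$$

For 1-periodic functions of $\beta$, convergence or boundedness in measure on $[0,1]$ implies the same property in probability under any random tick. We therefore work with $x,\beta\in[0,1]$. Both theorems follow from the next five lemmas.

**Lemma 1.** (Effect of rounding) *For any kernel and any $a\ge0$,*
$$\mathbf E\Big(\hat\lambda_n(s)-\bar\lambda(s)-\frac{a\tau\delta}{h\ell_n}S_n(x,\beta)\Big)^2\le C(U_n-1)^2+o(1),$$
*uniformly in $s\in[0,\tau)$ and in $\delta$ in a compact subset of $(0,\infty)$.*

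**Lemma 2.** (Convergence of the total weight) *For any kernel, $U_n\to1$ in $L^2(dx\,d\beta)$. For each fixed $x$, $U_n\to1$ in $L^1(d\beta)$.*

**Lemma 3.** (Weak-type inequality) *There is an absolute constant $C$ such that, for all absolutely summable $(\alpha_m)_{m\ne0}$, all $n$ and all $y>0$,*
$$\Big|\Big\{\beta\in[0,1]:\Big|\sum_{m\ne0}\alpha_mD_n(m\beta)\Big|>y\Big\}\Big|\le\frac Cy\sum_{m\ne0}|\alpha_m| .$$

**Lemma 4.** (Sums of Fourier coefficients) *For any kernel, uniformly in $\theta>0$ and $X\ge1$,*
$$\theta\sum_{1\le m\le X/\theta}|\hat K(m\theta)|=A(X)(1+O(\theta)). \tag{6}$$
*Moreover, with $\varphi$ denoting Euler's function,*
$$\sum_{1\le q\le Q}\frac{\varphi(q)}q|c_q|=\Big(\frac6{\pi^2}+o(1)\Big)A(Qb) \tag{7}$$
*in each of the following cases:*

*(a) $Q=b^{-2}$;*

*(b) $Q=n$, $K$ has bounded variation, and $n$ runs through a subsequence on which $A_n/(hL)$ is bounded away from zero.*

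**Lemma 5.** (A resonant frequency) *In either case of Lemma 4, for every $M\ge2$ and all large $n$,*
$$\max_{1\le q\le Q}|c_qD_n(q\beta)|\ge\frac{A(Qb)}{2M^3}$$
*outside a set of $\beta\in[0,1]$ of measure at most $C/\ln M$, where $C$ is absolute.*

We also need a bound for $\|S_n\|_2$, the norm of (5) in $L^2(dx)$. Since $|D_n(u)|\le1/(2\|u\|)$ and $\int_0^1|D_n|^2=n$,
$$\int_0^1\min(1,v^2|D_n(u)|^2)\,du\le\min(2v,nv^2),\qquad v\ge0 .$$
Parseval's identity and the subadditivity of $\min(1,\cdot)$ then give
$$|\{\beta:\|S_n\|_2>y\}|\le\sum_{m\ne0}\min\Big(\frac{2|c_m|}y,\frac{n|c_m|^2}{y^2}\Big). \tag{8}$$

### Proof of Theorem 1

By Lemmas 1 and 2, for a random tick and each $s$,
$$\hat\lambda_n(s)-\bar\lambda(s)=\frac{a\tau\delta}{h\ell_n}S_n(x,\beta)+o_p(1),\qquad R_n(\delta)^{1/2}=\frac{a\tau^{3/2}\delta}{h\ell_n}\|S_n\|_2+o_p(1). \tag{9}$$

Suppose $\hat K$ is integrable. Letting $X\to\infty$ in (6) gives $\sum|c_m|\le C$. Hence $F$ agrees almost everywhere with its Fourier series, so for each fixed $x$, (5) holds for almost every $\beta$. Lemma 3 gives $S_n(x,\beta)=O_p(1)$, and (8) gives $\|S_n\|_2=O_p(1)$. Part (i) follows from (2) and (9).

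Suppose instead that $A(X)\to\infty$, and take
$$h_n=\min_{3\le j\le n}\frac{A(\sqrt{\ln j})^{1/2}}{\ln j}.$$
Since $A(X)\le X$, we have $h\le L^{-3/4}$. In particular $h\to0$, so the minimizing index $j_n$ tends to infinity. Then $hL\ge A(\sqrt{\ln j_n})^{1/2}\to\infty$, and the bandwidth is admissible. Also $1/b\ge\sqrt L$ for large $n$, so
$$hL\le A(\sqrt L)^{1/2}=o(A(1/b)). \tag{10}$$
By (5) and case (a) of Lemma 5, $\|S_n\|_2\ge A(1/b)/(2M^3)$ outside a set of measure at most $C/\ln M$. As $M$ is arbitrary, $\|S_n\|_2/(hL)\to\infty$ in measure. Part (ii) now follows from (9). ∎

### Proof of Theorem 2

(i) The variation of $F$ over a period is bounded uniformly in $n$, so $\|F(\cdot+y)-F\|_1\le C\|y\|$. Let $J_n$ be a Jackson kernel: a nonnegative trigonometric polynomial of degree at most $n$, with integral 1 and $\int_0^1\|y\|J_n(y)\,dy\le C/n$. Then $\|F-F*J_n\|_1\le C/n$.

For fixed $x$, each $j\beta-x$ is uniformly distributed modulo 1. Replacing $F$ by $F*J_n$ therefore changes $S_n$ by $O(1)$ in $L^1(d\beta)$. By (6), the absolute values of the Fourier coefficients of $F*J_n$ sum to at most $CA_n$. Lemma 3 gives $S_n(x,\beta)=O_p(1+A_n)$, and (4) and (9) give consistency.

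(ii) Pass to a subsequence on which $A_n\ge c\,hL$ with $c>0$. Suppose that $\hat\lambda_n(s)$ converges in probability to a constant for every $(s,\delta)$ in a set $H$ of positive measure. We may assume that $\delta$ stays in a compact subset of $(0,\infty)$ on $H$. By Lemmas 1 and 2, $S_n/(hL)$ converges in measure on $H$ to a finite limit. Along a further subsequence it converges almost everywhere on $H$.

The sums telescope under rotation:
$$|S_j(x+\beta,\beta)-S_j(x,\beta)|=|F(-x)-F(j\beta-x)|\le C. \tag{11}$$
Since $hL\to\infty$, both the set of convergence along our subsequence and the limit are invariant under $x\mapsto x+\beta$. By Fubini's theorem and the ergodicity of irrational rotations, there is a set $E\subset[0,1]$ of positive measure such that, for $\beta\in E$, the limit exists and is constant for almost every $x$. Consequently
$$Z_n:=\frac{|S_n(x,\beta)-S_n(x',\beta)|}{A_n}\to0\quad\text{for almost every }(x,x',\beta)\in[0,1]^2\times E. \tag{12}$$

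Bounded variation gives $|c_m|\le C/|m|$, and $A_n\ge A(1)>0$. In (8), use the first bound for $|m|\le n$ and the second for $|m|>n$. Together with (6), this yields
$$|\{\beta:\|S_n\|_2>MA_n\}|\le C/M .$$
Now apply case (b) of Lemma 5, with $M$ fixed and sufficiently large. For all large $n$ there is a subset of $E$, of measure at least $|E|/2$, on which $\|S_n\|_2\le MA_n$ and $|c_qD_n(q\beta)|\ge A_n/(2M^3)$ for some $q\ge1$. For these $\beta$,
$$\iint Z_n\,dx\,dx'\ge\frac1{2M^3},\qquad \iint Z_n^2\,dx\,dx'\le2M^2 .$$
The first bound comes from integrating $S_n(x,\beta)-S_n(x',\beta)$ against $e(qx)$. By the Paley–Zygmund inequality, $Z_n\ge1/(4M^3)$ on a set of $(x,x')$ of measure at least $1/(32M^8)$. This contradicts (12). ∎

### Proof of Corollary 1

If $\hat K$ is integrable, (2) implies (4). Otherwise the bandwidth in (10) violates (4), because $nb\ge1/b$ for large $n$.

The measure $dK$ has the bounded Fourier transform $2\pi i\xi\hat K(\xi)$. By Wiener's lemma, the mean square of this transform over $[0,X]$ tends to the sum of the squared jumps of $K$. Thus the mean of $\xi|\hat K(\xi)|$ over $[0,X]$ tends to zero if there is no jump, and has a positive lower limit otherwise. Integration by parts gives $A(X)=o(\ln X)$ in the first case, and $A(X)\ge c\ln X$ for large $X$ in the second.

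In the second case (4) is incompatible with (2). In the first case, $h_n=\sup_{j\ge n}(A(j)/\ln j)^{1/2}$ is admissible, and $A_n\le A(n)\le h_n^2\ln n$ for large $n$. ∎

### Proof of Lemma 1

We have $\mathbf EY_j=\delta(\bar\lambda(j\delta)+aj\delta)$. If $j\delta>2\tau$ and $\kappa_j\ne0$, there is exactly one $k$ with $|j\delta-s-k\tau|\le h$. This $k$ is positive, and
$$w_j=\frac{\kappa_j}{kh},\qquad \frac\delta k=\frac\tau j+O(j^{-2}),\qquad \mathbf EY_j=\delta\big(ak\tau+\bar\lambda(s)+as+o(1)\big).$$
The last relation uses the periodicity and uniform continuity of $\bar\lambda$. Hence, uniformly in $j$,
$$w_j\mathbf EY_j=\frac{a\tau\delta}h\kappa_j+\frac{\kappa_j}{bj}\big(\bar\lambda(s)+as+o(1)\big)+O\Big(\frac1{hj^2}\Big). \tag{13}$$
This also holds for the boundedly many $j$ with $j\delta\le2\tau$, since every term is then $O(1/h)$. As $\sum_{j\le n}\kappa_j=S_n+nb$, summation gives
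$$\sum_{j=1}^nw_j\mathbf EY_j=\frac{a\tau\delta}hS_n+aT_n+LU_n\big(\bar\lambda(s)+as+o(1)\big)+O(1/h).$$

The count $N([0,T_n])$ is Poisson with mean $aT_n^2/2+O(T_n)$. Therefore
$$\mathbf E\hat a_n=a+O(1/n),\qquad \operatorname{Var}\hat a_n=O(1/n^2). \tag{14}$$
Substituting in (3) and using (2), we obtain
$$\mathbf E\hat\lambda_n(s)=\bar\lambda(s)+\frac{a\tau\delta}{h\ell_n}S_n+O(|U_n-1|)+o(1).$$

For the variance, note that
$$w_j\le\frac{C\kappa_j}{hj},\qquad w_j^2\,\mathbf EY_j\le\frac{C\kappa_j}{h^2j}. \tag{15}$$
The $Y_j$ are independent Poisson variables, so (14) and (15) give $\operatorname{Var}\hat\lambda_n(s)\le CU_n/(hL)+C/L^2$. This is at most $C(U_n-1)^2+o(1)$. All the estimates have the stated uniformity. ∎

### Proof of Lemma 2

We have $U_n=L^{-1}\sum_{j\le n}j^{-1}+V_n$, where
$$V_n=\frac1{bL}\sum_{j\le n}\frac{F(j\beta-x)}j .$$
In $L^2(dx\,d\beta)$ the functions $F(j\beta-x)$ are orthogonal, with squared norm at most $Cb$. Hence $\iint V_n^2\le C/(bL^2)\to0$.

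Now fix $x$ and suppose first that $K$ is smooth, so that $|\hat K(\xi)|\le C(1+|\xi|)^{-2}$. If $i=du$ and $j=dv$ with $u,v$ coprime, then
$$\Big|\int_0^1F(i\beta-x)F(j\beta-x)\,d\beta\Big|\le\sum_{r\ne0}|c_{ru}c_{rv}|\le\frac{Cb}{\max(u,v)} .$$
It follows that
$$\int_0^1 V_n^2\,d\beta\le \frac C{bL^2}\sum_{d,u,v\ge1}d^{-2}(uv)^{-3/2}\to0 .$$
Replacing $K$ by another kernel $K_0$ changes $U_n$ by at most $2\|K-K_0\|_1$ in $L^1(d\beta)$. Approximation by smooth kernels completes the proof. ∎

### Proof of Lemma 3

Let $\eta(u)=(1-i\cot\pi u)/2$, so that $D_r(u)=(e(ru)-1)\eta(u)$. The Carleson–Hunt theorem ([3], [9]) states that
$$\mathcal Cf(z)=\sup_{r\in\mathbf Z}\Big|\,\mathrm{p.v.}\!\int_0^1f(\beta)e(r\beta)\eta(\beta-z)\,d\beta\Big|$$
satisfies $\|\mathcal Cf\|_2\le C\|f\|_2$. We reduce the lemma to an estimate for the adjoint of this operator, and then use the standard Calderón–Zygmund duality argument.

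By conjugation and a passage to the limit, it suffices to treat finitely many positive $m$, with $\sum|\alpha_m|=1$. We have
$$D_n(m\beta)=\frac1m\sum_{p=0}^{m-1}D_{nm}(\beta-p/m).$$
Thus the sum in the lemma has the form $G(\beta)=\sum_iv_iD_{r_i}(\beta-z_i)$ with $\sum|v_i|=1$. Let $\nu$ be the probability measure on the circle that puts mass $|v_i|$ at $z_i$. Let $E=\{|G|>y\}$, and assume $|E|>0$.

Consider the maximal dyadic arcs $I$ with $\nu(I)>6|I|/|E|$. They are disjoint and cover the atoms of $\nu$. Their union $\Omega$ has measure at most $|E|/6$, and maximality gives $\nu(I)\le12|I|/|E|$. Let $3I$ be the concentric arc of triple length, and put $E'=E\setminus\bigcup3I$. Then $|E'|\ge|E|/2$. Set $f=\mathbf 1_{E'}\overline G/|G|$.

For $z,z'\in I$, the integral of $|\eta(\beta-z)-\eta(\beta-z')|$ over the complement of $3I$ is bounded by an absolute constant. Hence $\mathcal Cf(z)\le\mathcal Cf(z')+C$. Averaging over $z'\in I$, we get
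$$\frac{y|E|}2\le\int fG\le2\int\mathcal Cf\,d\nu\le C+\frac{24}{|E|}\int_\Omega\mathcal Cf\le C+\frac C{|E|}|\Omega|^{1/2}\|f\|_2\le C .$$
This proves the lemma. ∎

### Proof of Lemma 4

Let $\chi$ be the Fourier transform of a smooth compactly supported function equal to $-2\pi iu$ on $[-1,1]$. Then $(\hat K)'=\hat K*\chi$. Since $|\hat K|\le1$, for $X\ge1$ we have
$$\int_0^X|(\hat K)'|\le\int|\chi(t)|\,(A(X)+|t|)\,dt\le CA(X).$$
The Riemann sum in (6) differs from $A(X)$ by at most $\theta+\theta\int_0^X|(\hat K)'|$. This proves (6).

With $\mu$ denoting the Möbius function, $\varphi(q)/q=\sum_{d\mid q}\mu(d)/d$. The left side of (7) therefore equals
$$\sum_{d\le Q}\frac{\mu(d)}{d^2}B_d,\qquad B_d=db\sum_{1\le m\le Q/d}|\hat K(mdb)| .$$
By (6), the terms with $d\le b^{-2}$ contribute $A(Qb)\{6/\pi^2+O(b\ln(1/b))\}$. In case (a) there are no other terms. In case (b), $|\hat K(\xi)|\le C/|\xi|$ gives $B_d\le CL$, so the other terms contribute $O(b^2L)=o(A_n)$. ∎

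### Proof of Lemma 5

We use the following result of Aistleitner, Borda and Hauke [1, Theorem 2]. Let $0\le\psi(q)\le1/2$ be arbitrary. Let $Z(\beta)$ count the $q\le Q$ for which $|q\beta-p|<\psi(q)$ for some $p$ coprime to $q$. If $\Psi=\sum_{q\le Q}2\varphi(q)\psi(q)/q\ge2$, then
$$\int_0^1(Z-\Psi)^2d\beta\le C\Psi^2/\ln\Psi,$$
with an absolute constant $C$.

Take $\psi(q)=M|c_q|/A(Qb)$. For large $n$ we have $Q\le n$ and $\psi(q)\le Mb/A(1)\le1/2$. By Lemma 4, also $\sum_{q\le Q}\psi(q)\le2M$ and $\Psi\ge M$. By Chebyshev's inequality, outside a set of measure at most $C/\ln M$ there is a $q\le Q$ with
$$\|q\beta\|<\psi(q). \tag{16}$$

We discard two further sets of $\beta$.

- Those for which (16) holds for some $q$ with $\psi(q)<1/(Mn)$. Their measure is at most $2/M$.
- Those for which (16) holds for some $q$ with $n\|q\beta\|$ within $M^{-2}$ of a positive integer. For given $q$, at most $2n\psi(q)$ integers can occur, and $n\|q\beta\|$ is uniform on $[0,n/2]$. Their measure is thus at most $\sum_q8\psi(q)/M^2\le16/M$.

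For any remaining $\beta$, take $q$ as in (16) and put $u=\|q\beta\|$. Then $|D_n(q\beta)|=|\sin\pi nu|/\sin\pi u$. If $nu\le1/2$, this is at least $n/2\ge1/(2M\psi(q))$. Otherwise it is at least $2M^{-2}/(\pi\psi(q))$. In both cases
$$|c_qD_n(q\beta)|\ge\frac{|c_q|}{2M^2\psi(q)}=\frac{A(Qb)}{2M^3},$$
as required. ∎

## 4. Proofs of Theorems 3 and 4

The positive statements of Theorem 3 rest on one more lemma.

**Lemma 6.** (A bound for a fixed tick) *Let $K$ be as in Theorem 3. Suppose that $\|m\beta\|\ge1/(m\omega(m))$ for all $m\ge1$, where $\omega(m)=C_0(1+\ln m)^r$ with $C_0\ge2$ and $r\ge0$. Then, with $P=\lceil1/b\rceil$ and $C$ independent of $b$,*
$$\sup_{j,x}|S_j(x,\beta)|\le C\omega(P)\ln\omega(P).$$

### Proof of Theorem 3

Summation by parts gives $|U_n-1|\le(bL)^{-1}\sup_j|S_j|+o(1)$. By Lemma 1, consistency at every $s$ therefore follows from $\sup_{j,x}|S_j|=o(hL)$.

If $\beta$ is badly approximable, Lemma 6 applies with $r=0$. This proves sufficiency in (i). For almost every $\beta$, the Borel–Cantelli lemma shows that Lemma 6 applies with every $r>1$. Since $1/b\le L$, the choice $1<r<1+\varepsilon$ proves (ii).

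It remains to prove necessity in (i). If $\beta$ is rational, choose $x\notin\beta\mathbf Z+\mathbf Z$. Then all $w_j$ vanish for large $n$, and $\hat\lambda_n(s)\to-\infty$ in probability.

Let $\beta$ be irrational and not badly approximable. Choose $q_i\uparrow\infty$ with $\varepsilon_i=q_i\|q_i\beta\|\to0$, and put
$$n_i=\lceil\exp(q_i\varepsilon_i^{-1/2})\rceil,\qquad j_i=\lfloor q_i/(2\varepsilon_i)\rfloor .$$
After passing to a subsequence, $j_i\le n_i$ and $n_{i+1}>2n_i$. Set $h_n=\tau/(8q_i)$ for $n_i\le n<n_{i+1}$. This bandwidth is admissible, and $h_{n_i}\ln n_i\sim\tau\varepsilon_i^{-1/2}/8$.

Let $n=n_i$ and $n'=n_i+j_i$. The bandwidths at $n$ and $n'$ coincide, and $\sum_{n<j\le n'}1/j\le1$. Thus (13)–(15) give
$$\ell_{n'}\hat\lambda_{n'}(s)-\ell_n\hat\lambda_n(s)=\frac{a\tau\delta}h(S_{n'}-S_n)+O_p(1/h).$$
If (3) were consistent at every $s$, the left side would be $o_p(L)$. The continuous functions
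$$g_i(x)=\varepsilon_i^{1/2}\big(S_{n'}(x,\beta)-S_n(x,\beta)\big)$$
would then tend to zero at every $x$. By Baire's theorem they would be uniformly bounded on some arc. Finitely many translates of this arc by multiples of $\beta$ cover the circle, so by (11) they would be uniformly bounded everywhere.

However, $|c_{q_i}|=|\hat K(1/8)|/(8q_i)\ge1/(16q_i)$ by (K1) and (K3). Also $|D_{j_i}(q_i\beta)|\ge j_i/2$, since $j_i\|q_i\beta\|\le1/2$. So $g_i$ has a Fourier coefficient of modulus at least $\varepsilon_i^{1/2}j_i/(32q_i)$, which tends to infinity. This is a contradiction. ∎

### Proof of Lemma 6

Any $P$ consecutive points $k\beta-x$ are separated modulo 1 by at least $1/(P\omega(P))$. At most $1+2bP\omega(P)$ of them lie in the support of $\kappa$. A sum of $F$ over at most $P$ consecutive points is therefore $O(\omega(P))$. It follows that $S_j(x,\beta)$ differs by $O(\omega(P))$ from
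$$\frac1P\sum_{i=1}^PS_j(x-i\beta,\beta)=\frac1P\sum_{m\ne0}c_me(-mx)D_j(m\beta)D_P(m\beta). \tag{17}$$
The equality holds at every $x$, because $F$ is continuous and $\sum|c_m|<\infty$.

For an integer $X\ge P$, put $W=X\omega(X)$. The points $m\beta$, $0\le m\le X$, are separated by at least $1/W$. Hence
$$\sum_{m=1}^X\min\Big(\frac1{\|m\beta\|},\frac1{P\|m\beta\|^2}\Big)\le2\sum_{k\ge1}\min\Big(\frac Wk,\frac{W^2}{Pk^2}\Big)\le CW\ln\frac WP .$$
Split (17) into the ranges $|m|\le P$ (for $i=0$) and $2^{i-1}P<|m|\le2^iP$ (for $i\ge1$). In the $i$th range $|c_m|\le Cb\,2^{-i(1+\gamma)}$. Since $\omega(2^iP)\le(1+i)^r\omega(P)$, the modulus of (17) is at most
$$C\sum_{i\ge0}2^{-i\gamma}\omega(2^iP)\ln\big(2^i\omega(2^iP)\big)\le C\omega(P)\ln\omega(P).$$
This proves the lemma. ∎

### Proof of Theorem 4

First replace $\hat a_n$ by $a$ in $\tilde\lambda_n(s)$. By the calculations in the proof of Lemma 1, the resulting statistic has mean
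$$\frac\delta{\ell_n}\sum_{j\le n}w_j\bar\lambda(j\delta)=U_n\big(\bar\lambda(s)+o(1)\big)+o(1)$$
and variance $O(U_n/(hL))$. It is consistent by Lemma 2.

By (15), the replacement changes the statistic by at most
$$C\,\frac{|\hat a_n-a|}{hL}\sum_{j\le n}\kappa_j .$$
Here $\hat a_n-a=O_p(1/n)$ by (14). Also $\sum_{j\le n}\kappa_j=O_p(nb)$, since this sum is nonnegative and its integral over $\beta\in[0,1]$ is $nb$. The change is therefore $O_p(1/L)$. ∎

## References

1. C. Aistleitner, B. Borda and M. Hauke, On the metric theory of approximations by reduced fractions: a quantitative Koukoulopoulos–Maynard theorem, *Compositio Math.* **159** (2023), 207–231.
2. B. Borda, Equidistribution of continued fraction convergents in $\mathrm{SL}(2,\mathbb Z_m)$ with an application to local discrepancy, arXiv:2303.08504.
3. L. Carleson, On convergence and growth of partial sums of Fourier series, *Acta Math.* **116** (1966), 135–157.
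4. D. Dolgopyat and B. Fayad, Limit theorems for toral translations, arXiv:2006.11748.
5. P. Hall, The influence of rounding errors on some nonparametric estimators of a density and its derivatives, *SIAM J. Appl. Math.* **42** (1982), 390–399.
6. P. Hall and M. P. Wand, On the accuracy of binned kernel density estimators, *J. Multivariate Anal.* **56** (1996), 165–184.
7. R. Helmers and I W. Mangku, Estimating the intensity of a cyclic Poisson process in the presence of linear trend, *Ann. Inst. Statist. Math.* **61** (2009), 599–628.
8. R. Helmers, I W. Mangku and R. Zitikis, Consistent estimation of the intensity function of a cyclic Poisson process, *J. Multivariate Anal.* **84** (2003), 19–39.
9. R. A. Hunt, On the convergence of Fourier series, in *Orthogonal Expansions and their Continuous Analogues*, Southern Illinois Univ. Press, 1968, 235–255.
10. H. Kesten, Uniform distribution mod 1, *Ann. of Math.* **71** (1960), 445–471; part II, *Acta Arith.* **7** (1962), 355–380.
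11. D. Koukoulopoulos and J. Maynard, On the Duffin–Schaeffer conjecture, *Ann. of Math.* **192** (2020), 251–307.
12. I W. Mangku, Siswadi and R. Budiarti, Consistency of a kernel-type estimator of the intensity of the cyclic Poisson process with the linear trend, *J. Indones. Math. Soc.* **15** (2009), 37–48.
13. A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge Univ. Press, 1959.
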